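\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal private counting, Gaussian mixtures and beyond:\\
a quarter-circle law for the exact error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once a baseline trade-off function $f$ has been chosen, which $f$-differentially private mechanism releases count statistics most accurately? Pandey, Maleki and Kulkarni \cite{PMK} raised this question for infinitely divisible baselines and suggested that the answer need not be additive noise. We study it for $d\to\infty$ counts on $n\gg d$ records, optimizing over \emph{all} mechanisms, with exact constants.

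For every fixed baseline, we show that the optimum is Gaussian noise with a random variance. For $(\ve,\delta)$-privacy with $\delta$ polynomially smaller than $1/n$, the answer changes: \emph{the Gaussian mechanism is not asymptotically optimal}. When $\delta$ is smaller than every inverse power of $n$, and $\log(1/\delta)\ll d\ll n/\log(1/\delta)$, the minimax variance for a sum of unit vectors is $(1+o(1))\log(1/\delta)/\ve^2$. This is one half of what the Gaussian mechanism, or any additive noise, requires when neighbors add or remove a record, and one eighth when they replace one. In the first model we also find the whole transition. For $\delta=n^{-1/\lambda}$ and $\log n\ll d=n^{o(1)}$, the familiar constant $2$ becomes $1+\sqrt{\lambda(2-\lambda)}$ when $\lambda\le1$, and stays $2$ when $\lambda\ge1$. The optimal mechanism reshapes the tails of a narrower Gaussian in the directions of the records. The matching lower bound uses groups of records that drift along a Markov chain.
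\end{abstract}

\section{Introduction, previous work, and our contributions}

A table of census counts, a list of allele frequencies and a batch of clipped gradients have the same form: each person contributes a bounded vector, and the sum is published. Differential privacy (DP) \cite{DMNS,DKMMN} limits what this release may reveal about one person. The standard way to comply is the Gaussian mechanism. For a statistic of Euclidean sensitivity $\Delta$, its exact calibration \cite{BW} to $(\ve,\delta)$-DP uses the variance
\begin{equation}\label{eq:gauss}
(2+o(1))\,\Delta^2\,\frac{\log(1/\delta)}{\ve^2}\qquad(\ve\text{ fixed},\ \delta\to0)
\end{equation}
in every coordinate. This paper asks whether that much error is necessary.

\subsection{From optimal rates to optimal constants}

The order of \eqref{eq:gauss} is known to be right in high dimension. Fingerprinting and tracing arguments give the dependence on the dimension \cite{BUV,DSSUV}, and Steinke and Ullman \cite{SU} obtained the factor $\log(1/\delta)$ by repeating each record and applying group privacy. These arguments do not identify the constant.

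Work on the constant has concentrated on additive noise, and it points towards the Gaussian. Dong, Su and Zhang \cite{DSZ} proved a central limit theorem and a privacy--accuracy inequality, tight for Gaussian noise, for regular high-dimensional noise densities. Wei, Bienstock and Polychroniadou \cite{WBP} proved asymptotic optimality of the high-dimensional Gaussian mechanism among additive mechanisms.

The hypothesis testing framework of $f$-DP \cite{DRS} makes the question broader, since there are many baselines $f$ to choose from. Pandey, Maleki and Kulkarni \cite{PMK} showed that long compositions produce infinitely divisible baselines, and that compositions of random length produce mixtures, such as Gaussian mixtures. They gave a non-additive mechanism for one count under a Poisson baseline, and asked for optimal mechanisms under other baselines. Their mixtures and their suggestion to leave additive noise each turn out to describe one regime of the problem.

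\subsection{Our contribution: in search of an optimal mechanism}

\begin{itemize}
\item \textbf{A quarter-circle law.} Our main result, Theorem \ref{thm:main}, gives the minimax constant under $(\ve,\delta)$-DP. For negligible $\delta$, the factor $2\Delta^2$ in \eqref{eq:gauss}, which is $2$ or $8$ according to the neighboring relation, is replaced by $1$.

\item \textbf{A mechanism that beats all additive noise.} Theorem \ref{thm:mech} gives an explicit mechanism with a non-asymptotic guarantee that does not depend on the dimension. Its output is close in total variation to that of a Gaussian mechanism with less noise than \eqref{eq:gauss} allows.

\item \textbf{A lower bound beyond group privacy.} Theorem \ref{thm:lower} shows that every private mechanism, however biased or data dependent, has the stated error with probability tending to one on some dataset.

\item \textbf{Gaussian mixtures are optimal for every fixed baseline.} Theorem \ref{thm:fixed} determines the limiting minimax risk for any fixed $f$. This answers the question of \cite{PMK}, with optimality measured by squared error, when the number of counts is large.
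\end{itemize}

\section{Count statistics under a baseline: definitions and motivations}

\subsection{Basics of trade-off functions and minimax risk}

We write $|\cdot|$ for the Euclidean norm. Records lie in a set $\cX$ with
\[
\{\pm d^{-1/2}\}^d\ \subseteq\ \cX\ \subseteq\ \{v\in\R^d:|v|\le1\}.
\]
The left side, which we call the cube, encodes $d$ counting queries. The right side encodes mean estimation. Our lower bounds use only the cube, and our mechanisms work on the ball.

A dataset $x$ is a multiset of records, and $\Sigma(x)$ is its sum. We write $x\oplus v$ and $x\ominus v$ for adding and removing one copy of $v$. We index the two usual neighboring relations by the sensitivity $\Delta$ of $\Sigma$.
\begin{itemize}
\item $\Delta=1$: datasets have at most $n$ records, and $x$ and $x\oplus v$ are neighbors.
\item $\Delta=2$: datasets have exactly $n$ records, and $x\oplus u$ and $x\oplus v$ are neighbors.
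\end{itemize}

\begin{definition}[$f$-differential privacy \cite{DRS}]
The trade-off function of two laws $P,Q$ is
\[
T(P,Q)(\alpha)=\inf\{1-\e_QF:\ 0\le F\le1,\ \e_PF\le\alpha\}.
\]
It is convex, continuous and nonincreasing. Given a trade-off function $f$, a mechanism $M$ is $f$-DP if $T(M(x),M(x'))\ge f$ for all neighbors $x,x'$.
\end{definition}

\textbf{The classical baseline.} Let $f_{\ve,\delta}(\alpha)=\max\{0,1-\delta-e^\ve\alpha,e^{-\ve}(1-\delta-\alpha)\}$. Then $f_{\ve,\delta}$-DP is $(\ve,\delta)$-DP. Integrating over level sets shows that it is equivalent to
\begin{equation}\label{eq:dp}
\e F(M(x))\le e^\ve\,\e F(M(x'))+\delta\sup F
\end{equation}
for all neighbors and all bounded measurable $F\ge0$. The factor $\sup F$ will matter.

\begin{definition}[Minimax risk]
The minimax risk per coordinate is\footnote{For records in $\{\pm1\}^d$, the mean squared error per count is $d\,R_\Delta(f)$.}
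\[
R_\Delta(f)=\inf_{M\ f\text{-DP}}\ \sup_x\ \frac1d\,\e|M(x)-\Sigma(x)|^2 .
\]
\end{definition}

\subsection{Gaussian mixtures and the value of a baseline}

\begin{definition}[Value of a baseline]
For a law $\pi$ on $[0,\infty)$, take independent $\varsigma\sim\pi$ and $Z\sim N(0,1)$, and let $G_\pi=T\big((\varsigma,\varsigma Z),(\varsigma,\varsigma Z+1)\big)$. Define
\[
\cV(f)=\inf\{\e_\pi\varsigma^2:\ G_\pi\ge f\}\in[0,\infty].
\]
\end{definition}

\textbf{Relation to random compositions.} If $\varsigma>0$, the log-likelihood ratio of this experiment under the null is $N(-t/2,t)$ at the random time $t=\varsigma^{-2}$. So the $G_\pi$ are the mixed normal curves that \cite{PMK} obtain from a random number of private operations. Bayes risks are affine in $\pi$, so $\cV(f)$ is the value of a linear program that does not involve $d$ or $n$.

\subsection{The quarter-circle law}

Define the continuous function
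\[
c(\lambda)=\begin{cases}1+\sqrt{\lambda(2-\lambda)},&0\le\lambda\le1,\\ 2,&1\le\lambda\le\infty.\end{cases}
\]
Its graph over $[0,1]$ is a quarter circle. Solving a quadratic shows that $\alpha=\sqrt{c(\lambda)}$ is the positive root of
\begin{equation}\label{eq:root}
\alpha^2+\big(\alpha-\sqrt{2\lambda}\big)_+^2=2 .
\end{equation}

\begin{theorem}[Exact error under $(\ve,\delta)$-DP]\label{thm:main}
Fix $\ve>0$ and put $L=\log(1/\delta)$. Let $n,d,\delta$ vary so that
\begin{equation}\label{eq:regime}
L\to\infty,\qquad L/d\to0,\qquad dL/n\to0 .
\end{equation}
With $\lambda_-=\log(n/d)/L$ and $\lambda_+=\log(n)/L$, we have
\begin{align*}
c(\lambda_-)-o(1)&\le\frac{\ve^2}{L}R_1(f_{\ve,\delta})\le c(\lambda_+)+o(1),\\
c(\lambda_-)-o(1)&\le\frac{\ve^2}{L}R_2(f_{\ve,\delta})\le\Big(\sqrt{c(\lambda_+)}+\sqrt{2\min(\lambda_+,1)}\Big)^2+o(1).
\end{align*}
The upper bounds need only $L\to\infty$. In particular, under \eqref{eq:regime}:
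\begin{enumerate}
\item If $\log n=o(L)$, then $R_\Delta(f_{\ve,\delta})=(1+o(1))L/\ve^2$ for both $\Delta=1$ and $\Delta=2$.
\item If $\delta=n^{-1/\lambda}$ for a fixed $\lambda>0$ and $d=n^{o(1)}$, then $R_1(f_{\ve,\delta})=(c(\lambda)+o(1))L/\ve^2$.
\item If $\delta\ge d/n$, then $R_1(f_{\ve,\delta})=(2+o(1))L/\ve^2$, which the Gaussian mechanism attains.
\end{enumerate}
\end{theorem}

The lower bounds are proved in Section \ref{sec:tech} and the upper bounds in Section \ref{sec:mech}.

\textbf{The assumptions.} Part 1 covers, for example, $d=\sqrt n$ and $\delta=n^{-\log n}$. Some condition like $L\ll d$ is needed, because pure DP already achieves risk $O(d/\ve^2)$ \cite{HT}. Both upper bounds improve on \eqref{eq:gauss} by a constant factor whenever $\delta\le n^{-a}$ for a fixed $a>1$.

\section{Technical results}\label{sec:tech}

This section contains the two lower bounds. As in tracing attacks \cite{DSSUV}, we correlate the output with a record. The extra observation is that when $n\gg d$, the records of a random dataset have nearly their population law in \emph{every} direction. A mechanism may therefore choose its error vector after seeing the data, but it cannot control the law of the correlation with a typical record. That law is a Gaussian scale mixture, as is usual for high-dimensional projections \cite{DF}.

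To remove very large coordinates of the error, let $\psi:\R^d\to\R^d$ clip each coordinate to $[-C,C]$.

\begin{lemma}[Clipping]\label{lem:clip}
Let $e,S,N\in\R^d$ with $\|S\|_\infty\le C/2$. Then $|\psi(e+S)-\psi(e)|\le|S|$ and
\[
\big|\ip{\psi(e+S)-\psi(e)-S}{N}\big|\le4C^{-2}|e|^2\,\|S\|_\infty\|N\|_\infty .
\]
\end{lemma}
\begin{proof}
Clipping is nondecreasing and $1$-Lipschitz. This gives the first claim, and shows that coordinate $j$ of $\psi(e+S)-\psi(e)-S$ is at most $|S_j|$ in absolute value. That coordinate vanishes unless $|e_j|>C/2$, which happens for at most $4|e|^2/C^2$ indices.
\end{proof}

\subsection{Fixed baselines: optimality of Gaussian mixtures}

\begin{theorem}\label{thm:fixed}
Fix a trade-off function $f$ and $\Delta\in\{1,2\}$. If $d\to\infty$ and $n/d\to\infty$, then
\[
R_\Delta(f)\to\Delta^2\,\cV(f).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Suppose $G_\pi\ge f$. Draw $\varsigma\sim\pi$ and release $\Sigma(x)+N(0,\Delta^2\varsigma^2I)$. The risk is $\Delta^2\e_\pi\varsigma^2$. For neighbors $x,x'$ put $u=\Sigma(x')-\Sigma(x)$, so that $|u|\le\Delta$. The kernel
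\[
(\varsigma,o)\mapsto N\big(\Sigma(x)+o\,u,\ \varsigma^2(\Delta^2I-uu^\top)\big)
\]
sends the two laws defining $G_\pi$ to the two output laws. So the mechanism is $f$-DP.

\emph{Lower bound.} Suppose that, along a subsequence, $f$-DP mechanisms $M$ have worst-case risk tending to $R<\infty$. Take $C=d^{1/4}$. Let $X$ consist of independent uniform records from the cube. Its size is $n$ if $\Delta=2$, and is uniform on $\{\lceil n/2\rceil,\dots,n\}$ if $\Delta=1$. Let $V$ be a uniformly chosen record of $X$. Form $X'$ by removing $V$ if $\Delta=1$, and by replacing it with $-V$ if $\Delta=2$. In both cases $\Sigma(X)-\Sigma(X')=\Delta V$. Define
\[
\Theta(y)=\big(|g|/\sqrt d,\ \ip gV\big),\qquad g=\psi(y-\Sigma(X)),
\]
and define $\Theta'$ in the same way with $X'$ in place of $X$.

First, the first coordinate of $\Theta(M(X))$ has second moment at most $R+o(1)$. Along a further subsequence it converges in law to some $\varsigma$ with $\e\varsigma^2\le R$. Given $X$ and $M(X)$, the record $V$ has the empirical law of $X$. Apply Lemma \ref{lem:tools}(a) to half-spaces. With probability tending to one, simultaneously for all $g$, the empirical distribution function of $\ip gV$ is uniformly within $o(1)$ of its distribution function for a fresh uniform record. For a fresh record and $\|g\|_\infty\le C$, the variable $\ip gV$ is a sum of independent centered terms bounded by $d^{-1/4}$, with total variance $|g|^2/d$. Lindeberg's theorem gives
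\[
\Theta(M(X))\Rightarrow(\varsigma,\varsigma Z),\qquad Z\sim N(0,1)\text{ independent of }\varsigma.
\]

Second, $\Theta'(M(X'))$ has the same limit. For $\Delta=2$ this holds because $(X',-V)$ has the law of $(X,V)$. For $\Delta=1$, the record $V$ is independent of $X'$, and the laws of $X'$ and $X$ are within $O(1/n)$ in total variation. Lemma \ref{lem:clip}, with $e=M(X')-\Sigma(X')$, $S=-\Delta V$ and $N=V$, now gives
\[
\Theta(M(X'))\Rightarrow(\varsigma,\varsigma Z-\Delta).
\]

Third, let $F:\R^2\to[0,1]$ be continuous. Privacy given $(X,V)$ and convexity of $f$ imply
\[
1-\e F(\Theta(M(X')))\ge f\big(\e F(\Theta(M(X)))\big).
\]
This passes to the limit. It then extends to measurable $F$ by $L^1$ approximation under the sum of the two limit laws. Hence $G_\pi\ge f$ for the law $\pi$ of $\varsigma/\Delta$, and $R\ge\Delta^2\cV(f)$.
\end{proof}

\begin{corollary}[Infinitely divisible baselines]
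Let $f=T(P,Q)$, where $P$ is infinitely divisible and $dQ(t)=e^t\,dP(t)$. Let $s^2$ be the Gaussian coefficient of $P$, and let $k=\mathrm{KL}(P\|Q)$. Then
\[
\frac1{2k}\le\cV(f)\le\frac1{s^2}.
\]
\end{corollary}
\begin{proof}
If $G_\pi\ge f$, Blackwell's theorem \cite[Theorem 2]{DRS} and data processing give $\e_\pi[1/(2\varsigma^2)]\le k$. Jensen's inequality yields the first bound. For the second, assume $s>0$. The law $P$ has $N(-s^2/2,s^2)$ as a convolution factor, so $f$ is the tensor product of $T(N(0,1),N(s,1))$ with another trade-off function. Hence the point mass at $1/s$ is feasible.
\end{proof}

\textbf{Connection to $s^2=2k$.} The two bounds coincide under the identity $s^2=2k$ that \cite{PMK} prove for Gaussian baselines. For such a baseline, the Gaussian mechanism is thus asymptotically minimax among all mechanisms.

\subsection{Vanishing $\delta$: groups of records that drift}

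Theorem \ref{thm:fixed} reads the baseline at fixed error probabilities. The constraint $f_{\ve,\delta}$ binds at probabilities near $\delta$, while $n$ records force Gaussian behavior only down to about $d/n$. We cover the remaining range by adding a whole group of records, one at a time.

\begin{theorem}\label{thm:lower}
Fix $\ve,\zeta>0$ and $\Delta\in\{1,2\}$, and assume \eqref{eq:regime}. Every sequence of $(\ve,\delta)$-DP mechanisms satisfies
\[
\inf_x\ \p\Big(\tfrac1d|M(x)-\Sigma(x)|^2\le\big(c(\lambda_-)-\zeta\big)L/\ve^2\Big)\to0 .
\]
\end{theorem}

\textbf{Intuition.} With $k$ identical records, group privacy has an error term of order $\delta e^{\ve k}$, so it is useless beyond $k=L/\ve$. We let the records of the group drift, and use a test that depends on the whole path. When a record is added, the later ones are still random, so \emph{every} output passes the test with small conditional probability. By the factor $\sup F$ in \eqref{eq:dp}, this small probability multiplies $\delta$. The group can then be any constant multiple of $L/\ve$ in size.

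\begin{proof}
Suppose not. Along a subsequence, the infimum is at least some $\beta_0>0$ and $\lambda_-\to\lambda\in[0,\infty]$. Choose $\alpha>0$ with $c(\lambda)-\zeta<\alpha^2<c(\lambda)$, and put $\sigma=\alpha\sqrt L/\ve$. Eventually
\begin{equation}\label{eq:acc}
\p\big(|M(x)-\Sigma(x)|\le\sigma\sqrt d\big)\ge\beta_0\quad\text{for all }x.
\end{equation}

\emph{Step 1: parameters.} If $\lambda=0$, let $\vartheta=0$. Otherwise let $\vartheta>0$ be slightly smaller than $\min(\alpha,\sqrt{2\lambda})$. By \eqref{eq:root} we can arrange $\alpha^2+(\alpha-\vartheta)^2<2$. So we can fix $\rho\in(0,1)$ with
\begin{equation}\label{eq:slack}
\alpha^2/\rho-\alpha\vartheta+\vartheta^2/2<1 .
\end{equation}
Put $\chi=(1+\rho)/(2\rho)>1$, and fix an integer $m$ with $(\chi-1)(m-1)(1-\rho)\alpha^2\ge1$. Implied constants below may depend on $\ve,\alpha,\vartheta,\rho,m$. Define
\[
\ell=\Big\lceil\frac{(1-\rho)\ve\sigma^2}{\rho}\Big\rceil,\quad
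a=\frac{\ell}{1-\rho},\quad
\theta=\vartheta\sigma\sqrt L,\quad
\ell'=\lceil a-\theta\rceil,\quad
k=(m-1)\ell+\ell' .
\]
Then $\ell,\ell',a,k$ are positive and of order $L$, and
\begin{equation}\label{eq:par}
a\ge\ve\sigma^2/\rho,\qquad
\ve\ell'=(\alpha^2/\rho-\alpha\vartheta)L+O(1),\qquad
(\chi-1)(m-1)\ve\ell\ge L .
\end{equation}
Let $\gamma=(L/d)^{1/4}$ and $\eta=\max(L^{-1/4},\gamma^{1/2})$. Both tend to zero. We clip at $C=\sigma/\gamma$.

\emph{Step 2: the dataset.} Let $V_1$ be uniform on the cube. For $i<m$, obtain $V_{i+1}$ from $V_i$ by flipping each sign independently with probability $(1-\rho)/2$. A \emph{group} consists of $\ell$ copies of each of $V_1,\dots,V_{m-1}$, followed by $\ell'$ copies of $V_m$. Let $S$ be the sum of its $k$ records. The dataset $X$ consists of $J=\lfloor n/k\rfloor$ independent groups. If $\Delta=2$, we pad it to size $n$ with a fixed record $v_0$.

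For one group, put $\xi_1=V_1$ and $\xi_i=V_i-\rho V_{i-1}$ for $i\ge2$. These are martingale differences. For $0\le i<m$ let
\[
N_i=\xi_{i+1}+\dots+\xi_m,\qquad r_i=\e|N_i|^2,\qquad \omega_i=\e\ip{V_m}{N_i}.
\]
Given $V_1,\dots,V_i$, the coordinates of $N_i$ are independent, centered and bounded by $2m/\sqrt d$, and each has variance $r_i/d$. Here $r_i=(m-i)(1-\rho^2)$ for $i\ge1$, and $r_0=r_1+1$. Since $aN_0=\ell(V_1+\dots+V_{m-1})+aV_m$, we have $S=aN_0-(a-\ell')V_m$. Therefore
\begin{equation}\label{eq:SN}
\e\ip S{N_i}=ar_i-\theta\omega_i+O(1).
\end{equation}

\emph{Step 3: every direction is aligned with many groups.} Call $g\in\R^d$ \emph{admissible} if $\big||g|/\sqrt d-\sigma\big|\le1$ and $\|g\|_\infty\le2C$. Let $H_g$ be the event that a group satisfies
\[
\ip g{N_i}\ge\theta\omega_i-\eta L
\quad\text{and}\quad
\ip S{N_i}\ge ar_i-\theta\omega_i-\eta L
\qquad\text{for all }0\le i<m.
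\]
We claim that $\p(H_g)\ge p$ for all admissible $g$, where
\begin{equation}\label{eq:p}
p=\tfrac12\ \text{ if }\vartheta=0,\qquad
p=e^{-\vartheta^2L/2-o(L)}\ \text{ if }\vartheta>0 .
\end{equation}
To see this, put $s_j=\theta g_j/(\sigma^2\sqrt d)=O(\gamma)$, and tilt the law of the group by the density
\[
D=\exp\Big(\frac{\theta}{\sigma^2}\ip g{V_m}\Big)\Big/\prod_j\cosh s_j .
\]
The coordinates remain independent. The tilted mean of $\ip g{V_m}$ is
\[
\sum_j g_j\tanh(s_j)/\sqrt d=\theta\big(1+O(\gamma^2+L^{-1/2})\big)=\theta+o(\eta L).
\]
Before tilting, the chain in each coordinate is invariant under a global sign change. This has two consequences. First, $\e[N_i\mid V_m]=\omega_iV_m$, so the tilted mean of $\ip g{N_i}$ is $\theta\omega_i+o(\eta L)$. Second, the tilt does not change the law of $\ip S{N_i}$, so \eqref{eq:SN} still holds. The tilted variances of these three inner products are $O(L)$, $O(L)$ and $O(L^2/d)$, all of which are $o(\eta^2L^2)$.

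By Chebyshev's inequality, the event $H_g\cap\{\ip g{V_m}\le\theta+\eta L\}$ eventually has tilted probability at least $1/2$. On this event $\log D\le\vartheta^2L/2+o(L)$, because $\theta^2/\sigma^2=\vartheta^2L$ and $\sum_j\log\cosh s_j=(1+o(1))\vartheta^2L/2$. If $\vartheta=0$, then $D=1$. This proves \eqref{eq:p}.

Each $H_g$ is the intersection of a fixed event with one half-space in each of $N_0,\dots,N_{m-1}$. So this class picks out at most $(2eJ/(d+1))^{m(d+1)}$ subsets of any $2J$ groups. By \eqref{eq:regime}, $J/d\to\infty$. If $\vartheta>0$, then $\vartheta^2/2<\lambda$ gives $p\ge(J/d)^{-b}$ eventually, for a constant $b<1$. In both cases $Jp/(d\log(J/d))\to\infty$. Lemma \ref{lem:tools}(a) with $t=\sqrt p/2$ shows that, with probability tending to one,
\begin{equation}\label{eq:many}
\text{for every admissible $g$, at least $Jp/2$ groups of $X$ satisfy $H_g$.}
\end{equation}

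\emph{Step 4: a test that accurate outputs often pass.} Fix one group, with sum $S$. For an output $y$, let $W=y-\Sigma(X)+S$. This vector depends only on $y$ and the records outside the group. Let $\mathbf 1$ be the all-ones vector. Set $F(y)=1$ if, for some $\nu\in\{0,1,\dots,\lceil2\sigma\rceil\}$, the vector $g_0=\psi(W)+\nu\mathbf 1$ satisfies
\begin{equation}\label{eq:test}
|g_0|\le(1+\eta)\sigma\sqrt d
\quad\text{and}\quad
\ip{g_0}{N_i}\ge ar_i-3\eta L\quad\text{for all }0\le i<m .
\end{equation}
Otherwise set $F(y)=0$.

Suppose that $e=y-\Sigma(X)$ satisfies $|e|\le\sigma\sqrt d$. The function $\nu\mapsto|\psi(e)+\nu\mathbf 1|/\sqrt d$ is $1$-Lipschitz, at most $\sigma$ at $0$, and at least $\sigma$ at $\lceil2\sigma\rceil$. So $g=\psi(e)+\nu\mathbf 1$ is admissible for some allowed $\nu$, and this $g$ is the same for all groups.

Take any group satisfying $H_g$, and let $g_0=\psi(e+S)+\nu\mathbf 1$. We have $|S|\le k$ and $\|S\|_\infty\le k/\sqrt d=O(\sigma\gamma^2)$. Lemma \ref{lem:clip} gives
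\[
|g_0|\le(\sigma+1)\sqrt d+k,\qquad
\ip{g_0}{N_i}\ge\ip g{N_i}+\ip S{N_i}-8m\gamma^2k .
\]
For large $L$ these inequalities imply \eqref{eq:test}. By \eqref{eq:acc} and \eqref{eq:many}, the expected number of groups whose test is passed by $M(X)$ is at least $\beta_0Jp/4$. Hence there is a fixed group index for which
\begin{equation}\label{eq:pass}
\e F(M(X))\ge\beta_0p/4 .
\end{equation}

\emph{Step 5: private outputs rarely pass.} Condition on all records outside that group. For $0\le i\le m$ and a deterministic $y$, let
\[
F_i(y)=\e[F(y)\mid V_1,\dots,V_i],
\]
and let $B_i$ be the supremum of $F_i(y)$ over $y$ and $V_1,\dots,V_i$.

For fixed $y$ and $\nu$, the vector $g_0$ is deterministic. Suppose it meets the norm condition in \eqref{eq:test}, and let $i<m$. Conditionally on $V_1,\dots,V_i$, the variable $\ip{g_0}{N_i}$ is a sum of independent centered terms bounded by $4mC/\sqrt d=O(\gamma)$. Its variance is at most $(1+\eta)^2\sigma^2r_i$. Bernstein's inequality and a union bound over $\nu$ give
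\[
B_i\le\exp\big(-a^2r_i/(2\sigma^2)+o(L)\big).
\]
By \eqref{eq:par}, $a^2(1-\rho^2)/(2\sigma^2)=\ell a(1+\rho)/(2\sigma^2)\ge\chi\ve\ell$. Together with $B_m\le1$, this yields
\begin{equation}\label{eq:B}
B_i\le e^{-\chi\ve(m-i)\ell+o(L)}\quad(1\le i\le m),\qquad
B_0\le e^{-\chi\ve(m-1)\ell+o(L)} ,
\end{equation}
uniformly in the records outside the group.

For $0\le t\le k$, let $X^t$ be the dataset in which only the first $t$ records of the group are present. If $\Delta=2$, the missing ones are replaced by $v_0$. Then $X^{t-1}$ and $X^t$ are neighbors, and $X^k=X$. Put $A_t=\e F(M(X^t))$, where $F$ is always the test of the full group.

Suppose that record $t$ is a copy of $V_i$, and write $i=i(t)$. Both $X^{t-1}$ and $X^t$ are determined by $V_1,\dots,V_i$. So we may replace $F$ by $F_i$ in both $A_{t-1}$ and $A_t$. Applying \eqref{eq:dp} to $F_i$, conditionally on $V_1,\dots,V_i$, gives
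\[
A_t\le e^\ve A_{t-1}+\delta B_{i(t)} .
\]
Also $A_0\le B_0$ and $k-t\le(m-i(t))\ell+\ell'$. By \eqref{eq:par} and \eqref{eq:B},
\[
A_k\le e^{\ve k}B_0+\delta\sum_{t=1}^ke^{\ve(k-t)}B_{i(t)}
\le e^{\ve\ell'-L+o(L)}
=e^{(\alpha^2/\rho-\alpha\vartheta-1+o(1))L}.
\]
Average over the other records, and compare with \eqref{eq:pass} and \eqref{eq:p}. We get $-\vartheta^2/2\le\alpha^2/\rho-\alpha\vartheta-1$, which contradicts \eqref{eq:slack}.
\end{proof}

\begin{corollary}[Additive noise]\label{cor:add}
Fix $\ve$, and let $L\to\infty$ with $L/d\to0$. If $M(x)=\Sigma(x)+Y$ is $(\ve,\delta)$-DP and the law of $Y$ does not depend on $x$, then its risk is at least $(2-o(1))\Delta^2L/\ve^2$.
\end{corollary}
\begin{proof}
For each $v$ in the cube, the laws of $Y$ and $Y+\Delta v$ satisfy \eqref{eq:dp} in both orders. So $\Sigma(x)+Y/\Delta$ is private on the cube for $\Delta=1$, with datasets of any size. Apply Theorem \ref{thm:lower} with $n\ge d/\delta$.
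\end{proof}

\section{How to be more accurate than the Gaussian mechanism}\label{sec:mech}

By Corollary \ref{cor:add}, any improvement must let the law of the noise depend on the data.

\textbf{Intuition.} Scale the noise to unit variance, so that a record $v$ moves the mean by $\mu v$, and let $h=\ve/\mu$. The privacy loss of the Gaussian mechanism exceeds $\ve$ roughly where the noise in direction $v$ exceeds $h$. This tail has mass about $e^{-h^2/2}$, which is charged to $\delta$.

Accuracy does not need that tail yet. It is needed only when a larger dataset has its bulk there, which takes at least $h/\mu$ more records. Over those records, privacy allows probabilities to grow by the factor $e^{\ve h/\mu}=e^{h^2}$. So it is enough to place a mass of $e^{-h^2}$ at distance $h$ in direction $v$. This squares $\delta$ at the same noise level. The construction below does this consistently for all orders in which records can be added.

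\textbf{The mechanism.} Choose $\beta\in(0,1/10]$, $\sigma>0$ and $h$ such that
\[
\mu=1/\sigma,\qquad \tau=\sqrt{2\log(n/\beta)},\qquad h\ge\max(\tau,\mu/2),
\]
and put
\[
\kappa=\frac{1+\beta}{1-\beta},\qquad
\delta_0=\exp\Big(\frac{\mu h}{2}-\frac{h^2+(h-\tau)^2}{2}\Big).
\]
Let $\phi$ be the standard Gaussian density on $\R^d$. For a multiset $x$ of at most $n$ records, define
\begin{gather*}
K_x=\{u\in\R^d:\ip uv\ge-\tau\text{ for all }v\in x\},\\
\phi_x(z)=\phi(z)\,e^{\mathrm{dist}(z,K_x)^2/2},\qquad
b_x(y)=\phi_x\big(y-\mu\Sigma(x)\big).
\end{gather*}
Starting from $q_\emptyset=b_\emptyset=\phi$, define recursively
\begin{equation}\label{eq:rec}
q_x(y)=\min\Big\{b_x(y),\ \min_{v\in x}\Big[e^{\mu h}q_{x\ominus v}(y)+\delta_0\,b_{x\ominus v}\big(y-(h+\tfrac\mu2)v\big)\Big]\Big\}.
\end{equation}
The mechanism draws $Y$ with density proportional to $q_x$ and releases $M(x)=\sigma Y$.\footnote{A recursion over sub-datasets was used by Cummings and Durfee \cite{CD} to limit the sensitivity of real-valued functions. Pointwise infima of densities were used by Borgs, Chayes, Smith and Zadik \cite{BCSZ} to extend pure DP mechanisms. The additional ingredients here are the displaced term in \eqref{eq:rec} and the envelope $b_x$.}

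\begin{theorem}[An improved mechanism]\label{thm:mech}
For all $n,d\ge1$ and $\Delta\in\{1,2\}$, the mechanism $M$ is $(\ve,\delta)$-DP with
\[
\ve=\frac{h+(\Delta-1)\tau}{\sigma}+\log\kappa,\qquad \delta=\kappa\delta_0 .
\]
For every $x$, the law of $M(x)$ is within total variation distance $2\beta$ of $N(\Sigma(x),\sigma^2I)$, and
\[
\tfrac1d\,\e|M(x)-\Sigma(x)|^2\le(1+C_0\sqrt\beta)\,\sigma^2
\]
for an absolute constant $C_0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the envelope has mass at most $1+\beta$.} Let $Z\sim N(0,I)$, and let $\Phi,\varphi$ be the standard normal distribution function and density on $\R$. A union bound gives $\p(Z\notin K_x)\le ne^{-\tau^2/2}=\beta$. Let $a=\Phi^{-1}(1-\beta)\ge1$. By Gaussian isoperimetry, Lemma \ref{lem:tools}(c), the variable $\mathrm{dist}(Z,K_x)$ is stochastically smaller than $(Z_1-a)_+$. Hence
\[
\int\phi_x\le\Phi(a)+\int_0^\infty e^{r^2/2}\varphi(a+r)\,dr=1-\beta+\frac{\varphi(a)}{a}\le1+\beta .
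\]
The last step uses the Mills bound $\beta\ge a\varphi(a)/(1+a^2)$.

\emph{Step 2: removing a record raises $q$ by at most the factor $e^{\mu\tau}$.} We can write
\[
\phi_x=(2\pi)^{-d/2}e^{-\Psi_x},\qquad
\Psi_x(z)=\sup_{u\in K_x}\big(\ip uz-|u|^2/2\big).
\]
For $w\in x$ we have $K_x\subseteq K_{x\ominus w}$, and $\ip uw\ge-\tau$ on $K_x$. So $\Psi_{x\ominus w}(z+\mu w)\ge\Psi_x(z)-\mu\tau$, which says that
\begin{equation}\label{eq:bdown}
b_{x\ominus w}\le e^{\mu\tau}b_x .
\end{equation}
We prove by induction on the size of $x$ that
\begin{equation}\label{eq:qdown}
q_{x\ominus w}\le e^{\mu\tau}q_x\qquad(w\in x).
\end{equation}
It is enough to bound each term of the minimum in \eqref{eq:rec} from below by $e^{-\mu\tau}q_{x\ominus w}(y)$. For the term $b_x(y)$, use \eqref{eq:bdown} and $q_{x\ominus w}\le b_{x\ominus w}$. For $v=w$ the bound is immediate. For $v\ne w$, the induction hypothesis and \eqref{eq:bdown} show that the term is at least
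\[
e^{-\mu\tau}\Big[e^{\mu h}q_{x\ominus w\ominus v}(y)+\delta_0\,b_{x\ominus w\ominus v}\big(y-(h+\tfrac\mu2)v\big)\Big].
\]
The bracket is one of the terms defining $q_{x\ominus w}(y)$, so \eqref{eq:qdown} follows.

\emph{Step 3: the recursion keeps the bulk of the Gaussian.} We claim that, for $y=\mu\Sigma(x)+z$,
\begin{equation}\label{eq:bulk}
q_x(y)\ge\phi(z)\qquad\text{whenever }\ip zv\le\tau\text{ for all }v\in x .
\end{equation}
Follow the minimizers in \eqref{eq:rec} until the first term is selected. This removes records $v_1,\dots,v_k$, for some $k\ge0$. Let $x_t$ be the dataset after $t$ removals. Then
\begin{equation}\label{eq:unroll}
q_x(y)=e^{\mu hk}b_{x_k}(y)+\delta_0\sum_{t=1}^ke^{\mu h(t-1)}\,b_{x_t}\big(y-(h+\tfrac\mu2)v_t\big).
\end{equation}
All terms are nonnegative, so it is enough to find one that is at least $\phi(z)$. Put
\[
z_t=z+\mu(v_1+\dots+v_t),\qquad
\Gamma_t=\mu ht+\log\frac{\phi(z_t)}{\phi(z)},\qquad
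w_t=\ip{z_{t-1}}{v_t}+\frac\mu2 .
\]
Note that $z_t=y-\mu\Sigma(x_t)$ and $\Gamma_0=0$. Since records have norm at most one,
\begin{equation}\label{eq:incr}
\Gamma_t-\Gamma_{t-1}\ge\mu(h-w_t),\qquad w_t\le\tau+\mu\big(t-\tfrac12\big).
\end{equation}

If $w_t\le h$ for all $t\le k$, then $\Gamma_k\ge0$. Since $\phi_{x_k}\ge\phi$, the first term of \eqref{eq:unroll} is at least $e^{\Gamma_k}\phi(z)\ge\phi(z)$.

Otherwise, let $t$ be the first index with $w_t>h$. Let $j\ge0$ be an integer nearest to $(h-\tau)/\mu$. By \eqref{eq:incr}, $t-\frac12>(h-\tau)/\mu\ge j-\frac12$, so $j\le t-1$. The sequence $\Gamma$ is nondecreasing up to time $t-1$. Summing \eqref{eq:incr} up to time $j$ therefore gives
\[
\Gamma_{t-1}\ge\Gamma_j\ge\mu j(h-\tau)-\frac{\mu^2j^2}2\ge\frac{(h-\tau)^2}2-\frac{\mu^2}8 .
\]
Moreover, $z_t-(h+\frac\mu2)v_t=z_{t-1}-(h-\frac\mu2)v_t$ and $\ip{z_{t-1}}{v_t}>h-\frac\mu2\ge0$. Hence
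\[
\phi\big(z_t-(h+\tfrac\mu2)v_t\big)\ge\phi(z_{t-1})\,e^{(h-\mu/2)^2/2}.
\]
So term $t$ of \eqref{eq:unroll}, with its factor $\delta_0$, is at least
\[
\delta_0\,\phi(z)\exp\Big(\frac{(h-\tau)^2}2-\frac{\mu^2}8+\frac{(h-\mu/2)^2}2\Big)=\phi(z).
\]
This proves \eqref{eq:bulk}.

\emph{Step 4: privacy.} The condition in \eqref{eq:bulk} has Gaussian probability at least $1-\beta$. Together with $q_x\le b_x$ and Step 1, this gives
\begin{equation}\label{eq:mass}
1-\beta\le\int q_x\le1+\beta\qquad\text{for all }x .
\end{equation}
Let $Q_x$ be the law with density proportional to $q_x$. For a Borel set $A$, \eqref{eq:rec} and Step 1 give
\begin{equation}\label{eq:up}
\int_Aq_{x\oplus v}\le e^{\mu h}\int_Aq_x+(1+\beta)\delta_0 .
\end{equation}
Normalizing \eqref{eq:up} and \eqref{eq:qdown} with \eqref{eq:mass}, we get
\[
Q_{x\oplus v}(A)\le\kappa e^{\mu h}Q_x(A)+\kappa\delta_0,\qquad
Q_x(A)\le\kappa e^{\mu\tau}Q_{x\oplus v}(A).
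\]
Since $\tau\le h$, this is the claim for $\Delta=1$. For $\Delta=2$, insert $q_x\le e^{\mu\tau}q_{x\oplus u}$ into \eqref{eq:up} before normalizing:
\[
Q_{x\oplus v}(A)\le\kappa e^{\mu(h+\tau)}Q_{x\oplus u}(A)+\kappa\delta_0 .
\]

\emph{Step 5: accuracy.} By \eqref{eq:bulk} and \eqref{eq:mass}, the laws $Q_x$ and $N(\mu\Sigma(x),I)$ have common mass at least $(1-\beta)/(1+\beta)\ge1-2\beta$. This is the total variation bound.

The function $\phi_x$ is log-concave, because $\Psi_x$ is convex. After normalization, it gives the ball of radius $3\sqrt d$ a mass of at least $(8/9)/(1+\beta)>2/3$. Lemma \ref{lem:tools}(d) yields $\int|z|^4\phi_x=O(d^2)$. Since $\phi_x-\phi$ is nonnegative with mass at most $\beta$, the Cauchy--Schwarz inequality gives $\int|z|^2\phi_x\le d+O(\sqrt\beta\,d)$. The density of $Q_x$ is at most $b_x/(1-\beta)$, and the risk bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
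The lower bounds follow from Theorem \ref{thm:lower}, since $\zeta>0$ is arbitrary.

For the upper bounds take $\beta=1/L$, so that $\tau^2/(2L)=\lambda_++o(1)$. If $\tau^2\ge2L$, then $\lambda_+\ge1-o(1)$ and the claimed bounds are $2\Delta^2+o(1)$. The Gaussian mechanism attains them by \eqref{eq:gauss}. If $\tau^2<2L$, define $h>\tau$ and $\sigma$ by
\[
h^2+(h-\tau)^2=2(L+\ve),\qquad
\sigma=\frac{h+(\Delta-1)\tau}{\ve-\log\kappa}.
\]
For large $L$ these parameters are allowed in Theorem \ref{thm:mech}. Since $\mu h+\log\kappa\le\ve$, we have $\kappa\delta_0\le e^{-L}$, so the mechanism is $(\ve,\delta)$-DP. By \eqref{eq:root} and continuity, $h^2/L=c(\lambda_+)+o(1)$. The risk is at most $(1+o(1))\sigma^2$, which gives both upper bounds.

In parts 1, 2 and 3, respectively, both of $\lambda_\pm$ tend to $0$, tend to $\lambda$, or are at least $1$. In each case the stated bounds meet.
\end{proof}

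\begin{remark}[Why replacement costs nothing extra]
Adding a record raises probabilities by up to $e^{\mu h}$, while removing one raises them by at most $e^{\mu\tau}$. The reason is that only $n$ records can be removed, and the envelope $b_x$ provides for all of them in advance. When $\log n\ll L$ we have $\tau\ll h$, so a replacement costs about as much as an addition. This accounts for the further factor of four when $\Delta=2$.
\end{remark}

\begin{remark}[A numerical example]
Let $\Delta=2$, $n=10^6$, $\ve=1$ and $\delta=2^{-128}$. The choice $\beta=0.01$, $h=12$, $\sigma=18.5$ meets this guarantee by Theorem \ref{thm:mech}, in every dimension. The exactly calibrated Gaussian mechanism needs $\sigma>25$.
\end{remark}

\begin{remark}[Other losses and workloads]
By the total variation bound, every high-probability guarantee for Gaussian noise of level $\sigma$ transfers to $M$, with failure probability larger by at most $2\beta$. This holds for any loss and after any post-processing. In particular it applies to offline matrix mechanisms for linear queries, which post-process a noisy sum of bounded vectors. The privacy gain concerns one release at one pair $(\ve,\delta)$. We claim no improvement for adaptive composition.
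\end{remark}

\section{Conclusion and Future Work}

We determined the optimal error for releasing many counts in two regimes. For a fixed baseline, the mixed normal curves of \cite{PMK} describe everything that a mechanism can use (Theorem \ref{thm:fixed}). When the baseline binds at probabilities far below $1/n$, data-dependent tails do better than all additive noise. The optimal variance is then $\log(1/\delta)/\ve^2$, and for additions and removals a quarter-circle law joins this value to the Gaussian one (Theorem \ref{thm:main}).

Several questions remain. First, our bounds need not meet when $d$ and $1/\delta$ are both powers of $n$, nor for replacements when $\delta$ is a power of $n$. Second, the lower bound needs $n\gg dL$, and the constant may be smaller with fewer records. Third, evaluating \eqref{eq:rec} directly takes time exponential in $n$, and we do not know a polynomial-time mechanism with the same guarantee. Finally, it would be useful to have the analogue of the quarter-circle law for general baselines that vary with $n$.

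\appendix
\section{Supplementary material}

The proofs use the following published inequalities.

\begin{lemma}\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[(a)] \textbf{Relative deviations} (Vapnik and Chervonenkis; see \cite{AST}). Let $P_J$ be the empirical law of $J$ independent samples from a law $P$ on a finite set. Suppose that a class $\mathcal H$ picks out at most $\Pi$ subsets of any $2J$ points. Then, for $t>0$,
\[
\p\Big(\exists H\in\mathcal H:\ P(H)-P_J(H)>t\sqrt{P(H)}\Big)\le4\,\Pi\,e^{-Jt^2/4}.
\]
For the class of open and closed half-spaces in $\R^d$, and $2J\ge d+1$, one may take $\Pi=(2eJ/(d+1))^{d+1}$.

\item[(b)] \textbf{Bernstein's inequality} \cite{BLM}. Let $Y$ be a sum of independent centered variables, each bounded by $B$ in absolute value, with $\operatorname{Var}Y\le s^2$. Then, for $u>0$,
\[
\p(Y\ge u)\le\exp\Big(-\frac{u^2}{2(s^2+Bu/3)}\Big).
\]

\item[(c)] \textbf{Gaussian isoperimetry} (Sudakov and Tsirelson; Borell \cite{Bor75}). If $Z\sim N(0,I)$ and a closed set $K$ satisfies $\p(Z\in K)\ge\Phi(a)$, then $\p(\mathrm{dist}(Z,K)\le r)\ge\Phi(a+r)$ for all $r\ge0$.

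\item[(d)] \textbf{Borell's lemma} \cite{Bor74}. If $Y$ has a log-concave density on $\R^d$ and $\p(|Y|\le r)\ge2/3$, then $\p(|Y|>tr)\le2^{-t/2}$ for all $t\ge1$. In particular $\e|Y|^4=O(r^4)$, with an absolute constant.
\end{enumerate}
\end{lemma}

\textbf{Calibration of the Gaussian mechanism.} By \cite{BW}, noise $N(0,\sigma^2I)$ at sensitivity $\Delta$ is $(\ve,\delta)$-DP if and only if
\[
\delta\ge\Phi\Big(\frac{\Delta}{2\sigma}-\frac{\ve\sigma}{\Delta}\Big)-e^\ve\,\Phi\Big(-\frac{\Delta}{2\sigma}-\frac{\ve\sigma}{\Delta}\Big).
\]
For fixed $\ve$ and $\sigma\to\infty$, the logarithm of the right side is $-(1+o(1))\ve^2\sigma^2/(2\Delta^2)$. This gives \eqref{eq:gauss}.

\end{document}
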